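# The Eigenvalues of the Switching Rule Govern the Conservatism of Dynamic Scalings for Switched Linear Systems with Unstructured LTI Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-model model predictive control (MPC) produces a switched loop, whose robustness to model error is commonly certified with integral quadratic constraints (IQCs). We determine when the standard test, small gain with a frequency-dependent scaling, is also necessary, and how conservative it can be otherwise. We consider discrete-time, strictly causal, nominally stable switched linear plants with one norm-bounded linear time-invariant (LTI) block in $H_\infty$. Stability means finite $\ell_2$ gain. The mode sequence is exogenous, and either ranges over the paths of a strongly connected graph or follows a uniformly recurrent schedule. Let $p$ be the number of continuous eigenvalues of this switching rule; for a graph, $p$ is the greatest common divisor of its cycle lengths. The test gives the exact stability margin of every plant if and only if $p\le2$ or the rule is a single cycle of length three. For $2\le p<\infty$, the worst ratio of true to certified margin lies between $\frac19\sqrt{p/\log p}$ and $12\sqrt p$. For $p=\infty$ it is infinite. If $p$ is finite and some admissible mode sequence opens the loop, the ratio is at most $4/\pi$. This last bound covers box-constrained multi-model MPC with freely varying bounds and additive model error.

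**Key words:** unstructured uncertainty, switched systems, integral quadratic constraints, model predictive control, robust stability

## 1 Introduction

Multi-model MPC represents a process by a pool of local models and solves the quadratic program of whichever model is active. Petsagkourakis et al. (2018) analysed the resulting loop under unstructured model error. They combined IQCs (Megretski and Rantzer, 1997) with common and piecewise quadratic storage functions, and found in two case studies that richer multipliers enlarge the certified region. Their conditions are sufficient only, which leaves open how much conservatism remains once the scaling of the model error and the storage function are chosen optimally.

For LTI plants much is known. Frequency-dependent scalings are exact for at most three full LTI blocks and can fail for four (Doyle, 1982; Packard and Doyle, 1993). Treil (1999) showed that their conservatism is unbounded in the number of blocks. Exactness returns if the uncertainty may vary in time (Megretski and Treil, 1993), even arbitrarily slowly (Poolla and Tikku, 1995). Other converse theorems were given by Khong and Kao (2019) and Ringh et al. (2022), while Kharitenko (2026) disproved the converse of the Zames–Falb test.

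For time-varying plants, the necessity results of Shamma (1991) and Khong and van der Schaft (2018) use time-varying or nonlinear perturbations. Neglected lags and resonances, however, are time-invariant. For sampled-data plants, Dullerud and Glover (1993) showed that LTI perturbations give a structured singular value problem over the aliased frequencies; see also Hagiwara and Araki (1998). For constrained switching, Lee and Dullerud (2006) characterized the nominal gain by linear matrix inequalities (LMIs), and Lang et al. (2024) gave multiplier tests for robust performance. We know of no earlier classification of the switching rules for which scalings are exact against LTI uncertainty.

### 1.1 Contributions

We give this classification for graphs and for uniformly recurrent schedules (Theorem 3). Let $p$ be the number of continuous eigenvalues of the rule.

1. Scalings are exact for all plants if and only if $p\le2$ or the rule is one cycle of length three.
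2. For finite $p$, the worst-case conservatism has order $\sqrt p$, up to a factor $\sqrt{\log p}$. For infinite $p$ it is infinite.
3. For finite $p$, the conservatism is at most $4/\pi$ if some admissible mode sequence opens the loop (Theorem 2).

Exactness therefore does not require any freedom to choose the switching. It holds along the Chacon sequence, whereas the conservatism along the Fibonacci sequence is unbounded.

### 1.2 Assumptions

(i) The plant is switched linear, strictly causal and uniformly exponentially stable. (ii) The mode sequence is exogenous, as it is in the LMIs of Petsagkourakis et al. (2018). For a piecewise affine process this is a relaxation, whose conservatism we do not measure. (iii) There is one LTI uncertainty block, not necessarily of finite order. (iv) In the MPC application, the input bounds may change freely at each step.

### 1.3 Structure of the paper

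Sections 2 to 4 introduce the notation, the models and the two margins. Section 5 shows how separate trajectories can be merged into one that a single LTI perturbation sustains. Sections 6 and 7 bound the conservatism from above and below. Section 8 expresses the test as LMIs, Section 9 gives applications, and Section 10 concludes.

## 2 Notations

Signals are defined on $\mathbb Z$ and may be complex. We write $\hat w(z)=\sum_k w(k)z^{-k}$ for $z$ on the unit circle $\mathbb T$. Integrals over tori use normalized Haar measure. The symbol $|\cdot|$ denotes the Euclidean norm or the measure of a set, $\|\cdot\|$ the $\ell_2$, $L_2$ or induced norm, and $\|\cdot\|_F$ the Frobenius norm. We set $\|w\|_\lambda^2=\int\lambda|\hat w|^2$, $t_+=\max(t,0)$ and $\tilde f(z)=\overline{f(\bar z)}$. The standard basis vectors are $\mathbf e_j$, and $\theta^y=\prod_l\theta_l^{y_l}$ for $\theta\in\mathbb T^d$, $y\in\mathbb Z^d$.

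## 3 Switched models

Let $\mathbf M$ be a finite pool of modes and let $(S\sigma)(k)=\sigma(k+1)$. A *switching rule* is a nonempty closed set $\Sigma\subset\mathbf M^{\mathbb Z}$ with $S\Sigma=\Sigma$. A *plant* is a system
$$x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}w(k),\qquad v(k)=C_{\sigma(k)}x(k),\tag{1}$$
with real matrices, which is exponentially stable uniformly in $\sigma\in\Sigma$. It defines operators $v=G_\sigma w$ on $\ell_2$. Their kernel $g_\sigma(k,l)$ vanishes unless $k>l$, depends only on the word $\sigma(l)\cdots\sigma(k)$, and is $O(\rho^{k-l})$ for some $\rho<1$.

Conversely, every real kernel of this kind with finite memory comes from a plant. Use one register for each word of bounded length. Let $B_i$ write the input to register $i$, let $A_i$ move the content of register $u$ to register $ui$, and let $C_i$ read the registers with the required weights.

We consider two kinds of rule.

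- A *graph rule* consists of all two-sided paths of a strongly connected directed graph on $\mathbf M$.
- A *schedule* is a minimal rule: every word occurring in $\Sigma$ occurs in each $\sigma\in\Sigma$, with bounded gaps. The worst $\ell_2$ gain over $\Sigma$ then equals the gain along any one of its sequences.

A number $\zeta\in\mathbb T$ is an *eigenvalue* of $\Sigma$ if $f(S\sigma)=\zeta f(\sigma)$ for some continuous $f:\Sigma\to\mathbb T$. The eigenvalues form a group, whose order we denote by $p\in\{1,2,\dots,\infty\}$. They are the frequencies of the clocks that can be read from the mode sequence.

The upper bounds use only the following property.

**Property $(R_p)$.** $\Sigma$ is the disjoint union of open sets $\Sigma_0,S\Sigma_0,\dots,S^{p-1}\Sigma_0$, with $S^p\Sigma_0=\Sigma_0$. Moreover, given finitely many nonempty open sets $O_t\subset\Sigma_0$ indexed by distinct integers $t$, there are arbitrarily large $N$ for which some $\sigma\in\Sigma_0$ satisfies $S^{pNt}\sigma\in O_t$ for all $t$.

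**Lemma 1.** *For a graph rule, $p$ is the greatest common divisor of the cycle lengths. Every graph rule, and every schedule with $p<\infty$, has property $(R_p)$.*

*Proof.* Consider a graph of period $q$, and let $\Sigma_0$ be the set of paths that lie in a given cyclic class at time zero. Any two vertices of that class are joined by paths of length $qN$ for all large $N$. This gives $(R_q)$ for all large $N$. The cyclic classes provide every $q$th root of unity as an eigenvalue. Conversely, let $f$ have eigenvalue $\zeta$, and take $O_0=O_1$ to be a set on which $f$ is nearly constant. It follows that $\zeta^{qN}\to1$, so $\zeta^q=1$.

For a schedule, let $f$ have eigenvalue $e^{2\pi\mathrm i/p}$. By minimality $f^p$ is constant, and we normalize it to $1$. Then $S^p$ is minimal on $\Sigma_0=f^{-1}(1)$. An eigenfunction of $S^p$ on $\Sigma_0$ with eigenvalue $\zeta^p$ extends to an eigenfunction of $S$ with eigenvalue $\zeta$. Hence $\zeta^p=1$, and the eigenfunction is constant on $\Sigma_0$.

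We now use two published results on a minimal homeomorphism $R$ of a compact metric space $X$.

- If all its continuous eigenfunctions are constant, then $R$ is topologically weakly mixing (Keynes and Robertson, 1969).
- In that case, for each $m$ there is $x\in X$ such that $\{(R^Nx,\dots,R^{mN}x):N\in\mathbb Z\}$ is dense in $X^m$ (Glasner, 1994).

Here $\Sigma_0$ is a single point or has no isolated points, so infinitely many $N$ serve any list of open sets. Listing the sets twice, in increasing and then decreasing order, allows $N$ to be taken positive. ∎

## 4 Integral quadratic constraints

Let $\mathcal D_b$ be the set of causal LTI operators with real impulse response and $H_\infty$ norm at most $b$. The loop
$$w=\Delta G_\sigma w+d\tag{2}$$
is *stable* if there is $\gamma$ such that $\|w\|\le\gamma\|d\|$ for all $\sigma\in\Sigma$ and $d\in\ell_2(\mathbb Z_+)$, from zero initial conditions. The constant may depend on $\Delta$. The *true margin* $b_\star$ is the supremum of the $b$ for which (2) is stable for every $\Delta\in\mathcal D_b$.

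A *scaling* is a real scalar polynomial $\psi$ in $z^{-1}$ with a stable causal inverse. It commutes with $\Delta$, so each $\Delta\in\mathcal D_b$ satisfies the IQC $\|\psi\Delta v\|\le b\|\psi v\|$. The *certified margin* is
$$b_{\rm IQC}=\sup\{b:\text{ some scaling satisfies } b\|\psi G_\sigma w\|\le\|\psi w\|\text{ for all }\sigma,w\}.$$
The small-gain theorem gives $b_{\rm IQC}\le b_\star$. The *conservatism* $\kappa(\Sigma)$ is the least $\kappa$ such that $b_\star\le\kappa\,b_{\rm IQC}$ for every plant, and is $\infty$ if there is none.

To prove that $b_\star\ge b$, it suffices to find $\gamma$ such that
$$\|w\|\le\gamma\|w-\Delta G_\sigma w\|\qquad(\sigma\in\Sigma,\ w\in\ell_2)\tag{3}$$
for all $\Delta\in\mathcal D_b$. Indeed, the operators $I-t\Delta G_\sigma$, $0\le t\le1$, are then uniformly bounded below on $\ell_2(\mathbb Z_+)$, so they are invertible by the method of continuity.

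From here to the end of Section 6 we assume $(R_p)$. A *pair* is a function $(\hat w,\hat v)$, where $w$ is finitely supported and $v=G_\sigma w$ for some $\sigma\in\Sigma_0$. Multiplying a pair by $cz^{ps}$, with $c\in\mathbb C$ and $s\in\mathbb Z$, gives a pair. For a finite family of pairs, each with its own mode sequence, we write
$$W=[\hat w_1\cdots\hat w_n],\quad V=[\hat v_1\cdots\hat v_n],\quad\Phi_w=\|W\|_F^2,\quad\Phi_v=\|V\|_F^2.$$

**Lemma 2.** *Suppose that, for some $\beta,\gamma>0$, every finite family of pairs satisfies*
$$\int\Phi_w\le\gamma^2\int(\Phi_w-\beta^2\Phi_v)_+.\tag{4}$$
*Then $b_{\rm IQC}\ge\beta$.*

*Proof.* The right side of (4) is the maximum of $\int\lambda(\Phi_w-\beta^2\Phi_v)$ over the weak-$*$ compact set $0\le\lambda\le\gamma^2$. Pairs can be rescaled, so the minimax theorem gives a $\lambda$ with
$$\|w\|^2+\beta^2\|G_\sigma w\|_\lambda^2\le\|w\|_\lambda^2\tag{5}$$
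for each member of a given finite family. By compactness one $\lambda$ serves all pairs, and by shifting it serves all $\sigma\in\Sigma$. Inequality (5) forces $\lambda\ge1$. As the plant is real, we may average $\lambda(z)$ with $\lambda(\bar z)$.

Let $\lambda_N$ be the Fejér mean of $\lambda$, and let $E_t$ be multiplication by the indicator of $[t,t+N)$. Then $\|f\|_{\lambda_N}^2=N^{-1}\sum_t\|E_tf\|_\lambda^2$. Two times at distance $s$ are separated by at most $2s$ of these windows. Splitting the kernel into diagonals and using Minkowski's inequality gives
$$\Big(\sum_t\|(E_tG_\sigma-G_\sigma E_t)w\|^2\Big)^{1/2}\le C\sum_{s\ge1}\sqrt{2s}\,\rho^s\,\|w\|.$$
Applying (5) to each $E_tw$, we obtain
$$\beta\|G_\sigma w\|_{\lambda_N}\le\big(\|w\|_{\lambda_N}^2-\|w\|^2\big)^{1/2}+O(N^{-1/2})\|w\|.$$
The square root is at most $\|w\|_{\lambda_N}-\|w\|/(2\gamma)$. For large $N$ the right side is therefore at most $\|w\|_{\lambda_N}$. Fejér–Riesz factorization gives $\lambda_N=|\psi|^2$ for a scaling $\psi$. ∎

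## 5 Superposition of trajectories

Inequality (4) adds the spectral energies of different experiments. An LTI perturbation acts instead on the spectrum of a single trajectory, in which delayed copies of those experiments interfere. This section controls the interference.

### 5.1 Tagged pairs

A *tagged pair* is an $L_2(\mathbb T\times\mathbb T^d)$ limit of finite sums
$$(\mathsf w,\mathsf v)(z,\theta)=\sum_{y\in\mathbb Z^d}(\hat w_y(z),\hat v_y(z))\,\theta^y,$$
in which every coefficient is a pair. The variables $\theta_l$, called tags, stand for very long delays.

**Lemma 3.** *If $0<b<b_\star$, there is $\gamma$ such that every tagged pair, with any number of tags, satisfies*
$$\|\mathsf w\|\le\gamma\,\big\|(|\mathsf w|-b|\mathsf v|)_+\big\|.\tag{6}$$

*Proof.* *Step 1: realizing one tag.* Consider a finite sum $\sum_t(\hat w_t,\hat v_t)\theta^{-t}$, where $v_t=G_{\sigma_t}w_t$. Apply $(R_p)$ to the sets of sequences in $\Sigma_0$ that agree with $\sigma_t$ on $[-l,l]$. For the resulting $N$ and $\sigma$, the input $\mathsf w(z,z^{pN})$ produces the output $\mathsf v(z,z^{pN})$ up to an $L_2$ error $O(\rho^l)$. Below we let $l$ and $N$ tend to infinity together. We also use that $\int h(z,z^{pN})\to\int h$ for continuous $h$ on $\mathbb T^2$, as one checks on monomials.

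*Step 2: a locally uniform gain.* Under coefficientwise convergence, $\mathcal D_b$ is compact and metrizable. Each sample of the solution of (2) depends continuously on finitely many coefficients. By Fatou's lemma, the set of $\Delta$ with gain at most $\gamma$ is closed. By Baire's theorem, one of these sets contains a nonempty open set $\mathcal O$. Shifting finitely supported signals into $\mathbb Z_+$ shows that (3) holds for all $\Delta\in\mathcal O$. Fix $\Delta_0\in\mathcal O$.

*Step 3: pairs without tags.* For $\eta>0$ there are rational functions $q,r$, analytic in $|\theta|\ge1$ and at infinity, such that $q=\tilde q$ and
$$|q|+|r|+|\tilde r|\le1\text{ on }\mathbb T,\qquad q(\infty)>1-\eta,\qquad r(\infty)=0,\qquad r(\mathrm i)>1-\eta.$$
To construct them, take $a<1$ close to $1$ and put
$$q_0=\frac{1+a}2\,\frac{1+\theta^{-2}}{1+a\theta^{-2}},\qquad r_0=\frac{\mathrm i}{\theta}\Big(\frac{1+\mathrm i/\theta}2\Big)^m.$$
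Since $|q_0|\le1$ and $q_0(\pm\mathrm i)=0$, the maximum of $|q_0|+|r_0|+|\tilde r_0|$ on $\mathbb T$ tends to $1$ as $m\to\infty$. Divide $q_0$ and $r_0$ by this maximum.

Let $\Delta_1$ be any matrix trigonometric polynomial of norm at most $b$, possibly complex and noncausal. Put
$$\Delta_N=q(z^{pN})\Delta_0+r(z^{pN})\Delta_1+\tilde r(z^{pN})\tilde\Delta_1.$$
For large $N$ this operator is causal and lies in $\mathcal D_b$. It converges coefficientwise to $q(\infty)\Delta_0$. Thus $\Delta_N\in\mathcal O$ for small $\eta$ and large $N$. Also $\|\Delta_N(z)-\Delta_1(z)\|\le2b|1-r(z^{pN})|$.

Choose a trigonometric polynomial $F$ concentrated near $\mathrm i$, with $\|F\|=1$ and $\|(1-r)F\|\le2\eta$. Given a pair $(\hat w,\hat v)$, realize $F(\theta)(\hat w,\hat v)$ by Step 1 and apply (3) with $\Delta_N$. In the limit,
$$\|w\|\le\gamma\big(\|\hat w-\Delta_1\hat v\|+4b\eta\|v\|\big).$$
Let $\eta\to0$. At each frequency, the minimum of $|\hat w-\Delta\hat v|$ over $\|\Delta\|\le b$ is $(|\hat w|-b|\hat v|)_+$. Letting $\Delta_1$ run through the Fejér means of a measurable minimizer proves (6) for pairs.

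*Step 4: general tagged pairs.* Steps 1 and 3 give (6) for finite sums with one tag. For $d$ tags, substitute $\theta_l=\phi^{K^l}$. For large $K$ the exponents remain distinct, and as $K\to\infty$ the integrals converge to those over $\mathbb T^{1+d}$. Finally, both sides of (6) are continuous in $L_2$. ∎

### 5.2 Control of the interference

Let $n$ be even, and let $\Gamma\subset U(n)$ be the group of unitary matrices with one nonzero entry in each column. A *mixer* is a bounded measurable matrix function $P=cU$ of $(\zeta,\theta)\in\mathbb T\times\mathbb T^d$, with $c\ge0$ scalar and $U$ unitary, such that:

- $\int c^2\,d\theta=1$ for almost every $\zeta$;
- every Fourier coefficient in $\theta$ of every column has the form $a\zeta^s\mathbf e_j$, with $a\in\mathbb C$ and $s\in\mathbb Z$.

The second condition puts just one experiment in each time slot. The identity matrix is a mixer. The next lemma shows that mixers can nevertheless approximate a different orthonormal basis at each frequency.

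**Lemma 4.** *Let $e:\mathbb T\times U(n)\to\mathbb R$ be continuous, with $e(\zeta,UR)=e(\zeta,U)$ for all $R\in\Gamma$. Then*
$$\inf_{\text{mixers}}\int c^2e(\zeta,U)=\int\min_{U}e(\zeta,U)\,d\zeta.$$

*Proof.* The inequality $\ge$ is immediate. Fix $\eta>0$, and call $(\zeta,U)$ *bad* if $e(\zeta,U)\ge\min e(\zeta,\cdot)+\eta$. The *bad mass* of a mixer is the integral of $c^2$ over the points where $(\zeta,U)$ is bad. It suffices to show that the infimum of the bad mass is zero.

*A random walk.* Let $J$ be block diagonal with blocks $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and let $\Theta=(I+J)/\sqrt2$. Then $\Theta^2=J\in\Gamma$, so $\Theta^{-1}\in\Theta\Gamma$. Conjugating $\operatorname{diag}(e^{\mathrm it},e^{-\mathrm it},1,\dots,1)$ by $\Theta$ gives $\left[\begin{smallmatrix}\cos t&\mathrm i\sin t\\ \mathrm i\sin t&\cos t\end{smallmatrix}\right]$ on the first two coordinates. Hence every unitary that acts on only two coordinates lies in $\Gamma\Theta\Gamma\Theta\Gamma$. Givens elimination then gives $U(n)=\Gamma(\Theta\Gamma)^L$, where $L=n(n-1)$.

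For independent Haar-distributed $R_l\in\Gamma$, the product $R_0\Theta R_1\cdots\Theta R_L$ therefore has full support. By uniform continuity, the matrices that are not bad at $\zeta$ include a ball whose radius does not depend on $\zeta$. By compactness there is $q>0$ such that, for all $\zeta$ and $U$,
$$\Pr\{(\zeta,UR_0\Theta R_1\cdots\Theta R_L)\text{ is not bad}\}\ge q.\tag{7}$$

*Two operations.* Let $P=cU$ be a mixer on $X=\mathbb T^{1+d}$, and write $x=(\zeta,\theta)$. We multiply it on the right by factors of two kinds, using new tags every time.

The first is $R=\operatorname{diag}(\phi_1,\dots,\phi_n)\Pi(\phi_0)$, where $\Pi$ takes each permutation matrix on an arc of measure $1/n!$. It is Haar-distributed on $\Gamma$, and its different rows have disjoint Fourier supports.

For the second, let $Q\subset X$ be a small cube centred at the identity, let $a\in X$, and let $\operatorname{sq}(\phi)=\operatorname{sign}\operatorname{Im}\phi$. With new tags $\xi\in X$ and $\phi\in\mathbb T$, put
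$$Y_a=\frac{1_Q(\xi)\,I+\operatorname{sq}(\phi)\,1_Q(\xi xa^{-1})\,J}{\sqrt{2|Q|}}.$$
Since $\operatorname{sq}$ has mean zero, the two terms have disjoint Fourier supports in $(\xi,\phi)$.

For either factor, each Fourier coefficient of a column in the new tags is a constant times a monomial in $x$ times one basis vector. Thus right multiplication preserves the second condition on mixers. It preserves the first because $R$ is unitary and
$$Y_a^*Y_a=\frac{1_Q(\xi)+1_Q(\xi xa^{-1})}{2|Q|}\,I,\tag{8}$$
where the scalar has integral one in $\xi$.

Fix $x$, and regard the scalar in (8) as a probability density for the new tags. Say that a *hit* occurs if both indicators equal one. This has probability $\Lambda(xa^{-1})$, where $\Lambda(x)=|Q\cap x^{-1}Q|/|Q|$. The unitary part of $Y_a$ is $\Theta^{\pm1}$ at a hit, and belongs to $\Gamma$ otherwise.

*Reducing the bad mass.* Let $B\subset X$ be the bad set of $P$; we may assume $|B|>0$. Choose $m=\lfloor|B|/|Q|\rfloor$ independent uniform points $a_l\in B$, and form the mixer
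$$P'=PR_0\,Y_{a_1}R_1\cdots Y_{a_m}R_m.$$
Its squared scalar part is $c^2$ times the product of the densities in (8). At a point $x$ with no hit, $U(x)$ is multiplied by an element of $\Gamma$, so $e$ is unchanged. Given exactly $L$ hits, (7) applies.

After averaging over the $a_l$, the number of hits at $x$ is binomial, with $m$ trials and mean
$$\frac m{|B|}(1_B*\Lambda)(x)\le1.$$
As $Q$ shrinks, $\Lambda/|Q|$ is an approximate identity, so this mean converges to $1_B$ in $L_1$. In measure, the probability of any hit tends to zero outside $B$, and the probability of exactly $L$ hits tends to $\exp(-1)/L!$ on $B$.

The expected bad mass of $P'$ thus has upper limit at most $1-q\exp(-1)/L!$ times the bad mass of $P$. This factor is less than one and does not depend on $P$ or $d$. Hence the infimum is zero. ∎

### 5.3 Choice of the basis

Set $c_1=c_2=1$ and $c_p=12\sqrt p$ for $p\ge3$. The first case of the next lemma is classical (Fillmore, 1969). The second uses Gaussian rounding in the manner of He et al. (2008).

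**Lemma 5.** *Let $W_k,V_k$, $1\le k\le p$, have $m$ columns and satisfy $\|W_k\|_F\le\|V_k\|_F$. Then $I_m$ is a sum of at most $m^2$ matrices $uu^*$, where each $u$ lies in*
$$\mathcal C=\{u:|W_ku|\le c_p|V_ku|\text{ for all }k\}.$$

*Proof.* For $p\le2$, put $Q_k=V_k^*V_k-W_k^*W_k$, with $Q_2=0$ if $p=1$. By the Toeplitz–Hausdorff theorem, some unit vector satisfies $u^*Q_ku=\operatorname{tr}Q_k/m\ge0$ for both $k$. Repeating the argument on its orthogonal complement gives an orthonormal basis in $\mathcal C$.

For $p\ge3$, suppose that $I_m$ lies outside the convex cone generated by $\{uu^*:u\in\mathcal C\}$. This cone is closed, so there is a Hermitian $Z$ with $\operatorname{tr}Z<0$ and $u^*Zu\ge0$ on $\mathcal C$.

Let $u$ be a standard complex Gaussian vector. The variable $\chi=u^*Zu-\operatorname{tr}Z$ is a linear combination of independent centred exponential variables, so $E\chi^4\le9(E\chi^2)^2$. Hölder's inequality gives $E|\chi|\ge(E\chi^2)^{1/2}/3$. By Cauchy–Schwarz,
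$$\Pr\{u^*Zu<0\}\ge\Pr\{\chi<0\}\ge\frac{(E|\chi|/2)^2}{E\chi^2}\ge\frac1{36}.$$

A constraint with $V_k=0$ is vacuous. For the others, normalize $\|V_k\|_F=1$. The exponential Markov inequality gives
$$\Pr\{|W_ku|>c_p|V_ku|\}\le\det\Big(I-\tfrac12W_k^*W_k+\tfrac{c_p^2}2V_k^*V_k\Big)^{-1}\le\frac4{2+c_p^2}.$$
For the last step, factor out $I-\frac12W_k^*W_k\preceq I$, whose determinant is at least $1/2$, and use $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$.

Hence $\Pr\{u\notin\mathcal C\}<1/36$, a contradiction. Carathéodory's theorem bounds the number of terms. ∎

## 6 Multipliers for unstructured uncertainty

### 6.1 General plants

**Theorem 1.** *Under $(R_p)$, every plant satisfies $b_\star\le c_p\,b_{\rm IQC}$. In particular, $b_\star=b_{\rm IQC}$ if $p\le2$. Equality also holds if $p=3$ and $\Sigma_0$ is a single point.*

*Proof.* Fix $0<b<b_\star$, put $\beta=b/c_p$, and take $\gamma$ from Lemma 3. Given $m$ pairs, append zero pairs until their number $n$ is even and at least $m^2$.

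Let $P=cU$ be a mixer. For each $j$, the function $\big(W(z)P(z^p,\theta)\mathbf e_j,\ V(z)P(z^p,\theta)\mathbf e_j\big)$ is a tagged pair. Squaring (6) and summing over $j$ gives
$$\int\Phi_w\le\gamma^2\int c^2e(\zeta,U),\qquad e(\zeta,U)=\frac1p\sum_{z^p=\zeta}\sum_j\big(|W(z)U\mathbf e_j|-b|V(z)U\mathbf e_j|\big)_+^2.$$
By Lemma 4, $\int\Phi_w\le\gamma^2\int\min_Ue(\zeta,U)$.

Put $t=\min(1,\beta\sqrt{\Phi_v/\Phi_w})$, with $t=1$ where $\Phi_w=0$. Then
$$\|tW\|_F\le\beta\|V\|_F,\qquad(1-t)^2\Phi_w\le(\Phi_w-\beta^2\Phi_v)_+.\tag{9}$$
Fix $\zeta$, and apply Lemma 5 to the first $m$ columns of $tW$ and $\beta V$ at the $p$ roots of $z^p=\zeta$. The resulting vectors, padded with zero vectors, form an $m\times n$ matrix with orthonormal rows. Complete it to a unitary $U$. Then $t|WU\mathbf e_j|\le b|VU\mathbf e_j|$ for every root and every $j$, so
$$e(\zeta,U)\le\frac1p\sum_{z^p=\zeta}(1-t(z))^2\Phi_w(z).$$
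With (9), this proves (4). Lemma 2 gives $b_{\rm IQC}\ge b/c_p$.

The last assertion is the three-block argument of Doyle (1982). Here $G_\sigma$ has period three. With $\omega=e^{2\pi\mathrm i/3}$, there is a continuous matrix $M(z)$ that maps $(\hat w(\omega^kz))_{k=0}^2$ to $(\hat v(\omega^kz))_{k=0}^2$. Localizing (6) on small arcs shows that, for every $z$, no nonzero vector $w$ satisfies $|w_k|\le b|(M(z)w)_k|$ in all three blocks.

Fix $\beta<b$, and suppose that (4) fails for every $\gamma$. By compactness there are $z$ and $X\succeq0$ of trace one such that $X_k\le\beta^2(MXM^*)_k$ for all $k$. Here the subscript denotes the trace of the $k$th diagonal block. The three numbers $b^2(MXM^*)_k-X_k$ are nonnegative and not all zero.

If $\operatorname{rank}X\ge2$, the Hermitian matrices supported on the range of $X$ form a real space of dimension at least four. We can therefore move $X$ without changing these three numbers until its rank drops. It cannot become zero, so we reach $X=ww^*$ with $w\ne0$, a contradiction. Lemma 2 now applies to every $\beta<b$. ∎

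### 6.2 Loops that can be opened

The constant in the next theorem is the Gaussian constant that also appears in the complex matrix cube theorem of Ben-Tal et al. (2003).

**Theorem 2.** *Assume $(R_p)$, and suppose that $G_\sigma=0$ for some $\sigma\in\Sigma$. Then $b_\star\le\frac4\pi b_{\rm IQC}$.*

*Proof.* We first show that, for a standard complex Gaussian vector $u$,
$$E\,|Yu||Vu|\ge\tfrac\pi4\|Y\|_F\|V\|_F.\tag{10}$$
Two jointly circular Gaussian scalars of unit variance can be rotated to have nonnegative correlation. They are then independent and identically distributed given a common component. By Jensen's inequality, the product of their moduli has mean at least $(\sqrt\pi/2)^2$. Inequality (10) follows from the bound $|Yu|\ge\sum_l|Y_l||Y_lu|/\|Y\|_F$ over the rows $Y_l$, and the same bound for $V$.

Fix $b<b_\star$, $\beta<\pi b/4$ and a family of $n$ pairs. Let $g_j(\theta)=m^{-1/2}\sum_{l=1}^m\theta_{jl}$ for $1\le j\le n$. By the central limit theorem, for large $m$,
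$$b\int|Yg||Vg|\,d\theta\ge\beta\|Y\|_F\|V\|_F\tag{11}$$
for all $Y,V$ of the relevant sizes. The convergence is uniform on the unit spheres, because fourth moments are bounded and the integrals are uniformly Lipschitz there.

Let $h$ be a function of $(z,g(\theta))$ with $|h|\le b|V(z)g|$, and put $W_h=\int hg^*\,d\theta$. Then
$$\big(h+(W-W_h)g,\ Vg\big)$$
is a tagged pair. Indeed, its coefficient at $\theta_{jl}$ is $(\hat w_j,\hat v_j)/\sqrt m$. Every other coefficient has the form $(f,0)$, and is a limit of pairs because $G_\sigma=0$ for some $\sigma\in\Sigma_0$. Thus (6) gives
$$\int\Phi_w\le\gamma^2\int\|W-W_h\|_F^2.$$

The functions $W_h$ form a convex subset of $L_2$ with support function $Y\mapsto b\int|Yg||Vg|$. By (11), its closure contains the function $tW$ of (9). This proves (4), and Lemma 2 completes the proof. ∎

## 7 Conservatism of the multipliers

### 7.1 From matrices to plants

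A plant that can read $n$ clocks can couple $n$ frequency bands. One LTI block then acts as $n$ independent scalar blocks. For sampled-data systems this is the mechanism found by Dullerud and Glover (1993).

**Lemma 6.** *Suppose that $\Sigma$ has $n\ge2$ distinct eigenvalues. Let $M=-M^{\mathsf T}\in\mathbb C^{n\times n}$ have no zero off-diagonal entry, and suppose that*
$$\det(I-\operatorname{diag}(\delta)M)\ne0\quad\text{whenever }\max_j|\delta_j|\le b.\tag{12}$$
*Then $\kappa(\Sigma)\ge b\|M\|$.*

*Proof.* Let $f_j$ be eigenfunctions for distinct eigenvalues $\zeta_j$. Choose an arc $\mathcal I$ around a point $z_0$ such that the arcs $\zeta_j\mathcal I$ and their conjugates are pairwise disjoint. Let $F$ be a filter with continuous frequency response supported in $\mathcal I$, with $0\le F\le1$ and $F(z_0)=1$. Write $f_j$ also for multiplication by $f_j(S^k\sigma)=f_j(\sigma)\zeta_j^k$. Let $G_\sigma^\circ$ be the sum of the scalar operator $\sum_{j,l}M_{jl}f_jF\bar f_l$ and its complex conjugate.

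For $z\in\mathcal I$, this operator acts on the frequencies $\zeta_jz$ as $F(z)M$, up to a diagonal unitary similarity. It acts by the conjugate matrices on the conjugate arcs, and vanishes elsewhere. By (12) and compactness, (3) holds for $z^{-N}G^\circ_\sigma$ and all $\Delta\in\mathcal D_b$, with $\gamma$ independent of $N$.

For every $\varepsilon>0$, some plant satisfies $\sup_\sigma\|G_\sigma-z^{-N}G_\sigma^\circ\|\le\varepsilon$. To see this, first approximate $F$ by a trigonometric polynomial of degree $r$. For an input at time $k$, express all values of the $f_j$ through $f_j(S^{k+r'}\sigma)$. For large $r'$, these are uniformly close to functions of $\sigma(k),\dots,\sigma(k+2r')$. With $N>r+2r'$ we obtain a kernel of the kind realized in Section 3. For small $\varepsilon$, inequality (3) persists with a larger constant, so $b_\star\ge b$.

Now suppose that $\|\psi G_\sigma\psi^{-1}\|\le1/\beta$. Compress this operator to normalized truncations of the $n$ sinusoids $(\zeta_jz_0)^k$, and let their length tend to infinity along a subsequence. After removing diagonal unitary factors, we obtain
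$$\|DM'D^{-1}\|\le1/\beta,\qquad\|M'-M\|\le\varepsilon,\qquad D=\operatorname{diag}|\psi(\zeta_jz_0)|.$$
Let $m_0=\min_{j\ne l}|M_{jl}|$ and take $\varepsilon\le m_0/2$. The off-diagonal entries show that $D$ has condition number at most $2/(\beta m_0)$. Hence $\|DMD^{-1}\|\le(1+2\varepsilon/m_0)/\beta$.

Antisymmetry gives $\|D^{-1}MD\|=\|DMD^{-1}\|$. Since $M^*M$ is similar to $(D^{-1}MD)^*(DMD^{-1})$, it follows that $\|M\|\le\|DMD^{-1}\|$. Thus $b_{\rm IQC}\le(1+2\varepsilon/m_0)/\|M\|$. Let $\varepsilon\to0$. ∎

### 7.2 Two matrix examples

A gap for four blocks is known (Packard and Doyle, 1993), as is the unboundedness of the gap (Treil, 1999). We need explicit antisymmetric examples and a rate of growth. The proof uses a known determinant identity (Di Francesco et al., 1987) and the matching recursion of Heilmann and Lieb (1972). We claim no priority for the use of the Cauchy kernel.

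**Lemma 7.** *There are $M$ and $b$ as in Lemma 6 such that*

*(a) $n=4$ and $b\|M\|>1$;*

*(b) $n=m^2$, for any $m\ge2$, and $b^2\|M\|^2\ge\dfrac{3(n-1)}{64(1+\log m)}$.*

*Proof.* (a) With $\omega=e^{2\pi\mathrm i/3}$, take
$$M_{12}=M_{13}=M_{14}=M_{34}=1,\qquad M_{23}=\omega^2,\qquad M_{24}=-\omega.$$
The Pfaffian is $1+\omega+\omega^2=0$. Thus $M$ has rank two and $\|M\|^2\ge\|M\|_F^2/2=6$. Moreover,
$$\det(I-\operatorname{diag}(\delta)M)=1+\sum_{j<l}\delta_j\delta_lM_{jl}^2.$$
A zero with $\max_j|\delta_j|\le6^{-1/2}$ would require all six terms to equal $-1/6$. This would give $M_{12}^2M_{34}^2=M_{13}^2M_{24}^2$, which is false. By compactness, (12) holds for some $b>6^{-1/2}$.

(b) Index the rows by the points $x=s+\mathrm it$, $1\le s,t\le m$, and set $M_{xy}=1/(x-y)$ for $x\ne y$. Expand the determinant in (12) by cycles.

On any fixed set of at least three points, the weights of the cyclic orders sum to zero. Indeed, inserting a point $y$ between consecutive points $x,x'$ of a cycle multiplies its weight by
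$$\frac{x-x'}{(x-y)(y-x')}=\frac1{x-y}-\frac1{x'-y},$$
and these factors telescope around the cycle. Only transpositions remain. The determinant is therefore the sum over all matchings of the products of the weights $a_{xy}=\delta_x\delta_y/(x-y)^2$.

Let $Z(A)$ denote this sum on a subset $A$. For $x\in A$,
$$Z(A)=Z(A\setminus\{x\})+\sum_{y\in A\setminus\{x\}}a_{xy}Z(A\setminus\{x,y\}).$$
If $\sum_y|a_{xy}|\le1/4$ for every $x$, induction gives $|Z(A)|\ge\frac12|Z(A\setminus\{x\})|>0$. At most $8r$ points lie at distance $r$ from $x$ in the maximum norm, so $\sum_{y\ne x}|x-y|^{-2}\le8(1+\log m)$. Hence (12) holds with $b^2=1/(32(1+\log m))$.

Finally, let $x_0$ be the centre of the grid. Then
$$\sum_{x\ne y}\frac{x-x_0}{x-y}=\frac{n(n-1)}2,\qquad\sum_x|x-x_0|^2=\frac{n(n-1)}6.$$
Testing $M$ on the all-ones vector gives $\|M\|^2\ge3(n-1)/2$. ∎

### 7.3 Three eigenvalues

**Lemma 8.** *If $(R_3)$ holds and $\Sigma_0$ has more than one point, then $\kappa(\Sigma)\ge3\sqrt2/4$.*

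*Proof.* Choose a locally constant function $s:\Sigma_0\to\{-1,1\}$ that takes both values. Define a plant which reads $w(l)$ only when $S^l\sigma\in\Sigma_0$, and then outputs
$$v(l+6r)=\frac{w(l)}{\sqrt2},\qquad v(l+6r+1)=s(S^{l+3r}\sigma)\frac{w(l)}{\sqrt2}.$$
The reading condition is equivalent to $S^{l+3r}\sigma\in\Sigma_0$. For large $r$, the coefficients therefore depend only on $\sigma(l),\dots,\sigma(l+6r)$, and the plant can be realized as in Section 3.

An impulse $w$ produces two possible outputs $v_\pm$, with $|\hat v_+|^2+|\hat v_-|^2=2|\hat w|^2$ at every frequency. Hence $b_{\rm IQC}\le1$.

To verify (3), we may take $\sigma\in\Sigma_0$. Let $d=w-\Delta v$ with $\Delta\in\mathcal D_b$. Put $a(k)=w(3k)$, $a'(k)=s(S^{3k+3r}\sigma)a(k)$ and $d_0(k)=d(3k)$. Since $\hat a(\zeta)=\frac13\sum_{z^3=\zeta}\hat w(z)$,
$$|\hat a(\zeta)|\le|\hat d_0(\zeta)|+\frac b{3\sqrt2}\sum_{z^3=\zeta}|\hat a(\zeta)+z^{-1}\hat a'(\zeta)|.$$
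The sum is at most $4\max(|\hat a|,|\hat a'|)$. By convexity, it suffices to check this when both moduli equal one. The sum is then the total distance from a point of $\mathbb T$ to the vertices of an inscribed equilateral triangle. By Ptolemy's theorem it equals twice the largest of the three distances.

Suppose that $\beta=4b/(3\sqrt2)<1$. Considering which modulus is larger gives
$$|\hat a|\le\beta|\hat a'|+\frac{|\hat d_0|}{1-\beta}.$$
As $\|a'\|=\|a\|=\|v\|$, we get $\|v\|\le\|d\|/(1-\beta)^2$. This proves (3), so $b_\star\ge3\sqrt2/4$. ∎

### 7.4 The classification

**Theorem 3.** *Let $\Sigma$ be a graph rule or a schedule, with $p$ eigenvalues.*

*(a) $\kappa(\Sigma)=1$ if and only if $p\le2$ or $\Sigma$ consists of the shifts of one sequence of least period three.*

*(b) If $2\le p<\infty$, then*
$$\frac19\sqrt{\frac p{\log p}}\le\kappa(\Sigma)\le12\sqrt p.$$

*(c) If $p=\infty$, then $\kappa(\Sigma)=\infty$.*

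*All lower bounds hold already for plants with scalar $v$ and $w$.*

*Proof.* Lemma 1 and Theorem 1 give the upper bounds. Lemmas 6 and 7(a) give $\kappa>1$ for $p\ge4$. Lemma 8 covers the remaining rules with $p=3$. This proves (a).

The lower bound in (b) is less than one for $p=2,3$. For $p\ge4$, take $m=\lfloor\sqrt p\rfloor$. Then $m^2-1\ge3p/8$ and $1+\log m\le\frac54\log p$. Lemmas 6 and 7(b) give $\kappa^2\ge9p/(640\log p)>p/(81\log p)$. If $p=\infty$, every $m$ is available, which proves (c). ∎

## 8 Dissipation inequality

We now connect $b_{\rm IQC}$ with LMIs of the form used by Petsagkourakis et al. (2018). The argument is a version of the path-dependent Lyapunov theorem of Lee and Dullerud (2006).

Append the previous $m$ samples of $v$ and $w$ to the state of (1). Let $(A_s^i,B_s^i,C_s^i,D_s^i)$ describe the extended system. Its state is $x^s$, its input is $w$, and its output lists the latest $m+1$ samples of $v$ and then those of $w$.

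**Theorem 4.** *Let $\Sigma$ be any switching rule and let $b>0$. Then $b<b_{\rm IQC}$ if and only if there are $m,\ell\ge0$, a real matrix $K\succeq0$ of order $m+1$, and matrices $P^{i_1\cdots i_\ell}\succ0$ such that*
$$\begin{aligned}&[A_s^{i_0}\ B_s^{i_0}]^{\mathsf T}P^{i_1\cdots i_\ell}[A_s^{i_0}\ B_s^{i_0}]-\operatorname{diag}(P^{i_0\cdots i_{\ell-1}},0)\\&\quad+[C_s^{i_0}\ D_s^{i_0}]^{\mathsf T}\operatorname{diag}(b^2K\otimes I,-K\otimes I)[C_s^{i_0}\ D_s^{i_0}]\prec0\end{aligned}\tag{13}$$
*for every word $i_0\cdots i_\ell$ occurring in $\Sigma$.*

*Proof.* Summing (13) along a trajectory gives $b^2\|v\|_\lambda^2\le\|w\|_\lambda^2-\varepsilon\|w\|^2$, where $\varepsilon>0$ and $\lambda=\sum_{s,t}K_{st}z^{s-t}$. Thus $\lambda\ge\varepsilon$, and its spectral factor shows that $b<b_{\rm IQC}$.

Conversely, suppose that $b\sup_\sigma\|\psi G_\sigma\psi^{-1}\|<1$. Let $K$ be the outer product of the coefficient vector of $\psi$ with itself, and put
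$$q=b^2|\psi v|^2-|\psi w|^2+\varepsilon(|x^s|^2+|w|^2).$$
For small $\varepsilon$, causality and stability give $\sum_{k<N}q\le-\varepsilon\sum_{k<N}(|x^s|^2+|w|^2)$ from the zero state. By superposition and Young's inequality, $\sum_{k<N}q\le C|x^s(0)|^2$ from any state, uniformly in $N$ and $\sigma$.

The supremum $V_N$ of this sum over the inputs is a quadratic form in $x^s(0)$ that depends on the first $N$ modes. Choosing $\psi w=0$ shows that $V_N\ge\varepsilon|x^s(0)|^2$. Along trajectories, $V_{N+1}(k)\ge q(k)+V_N(k+1)$. Hence $\bar V=\ell^{-1}\sum_{N=1}^\ell V_N$ satisfies
$$\bar V(k+1)-\bar V(k)+q(k)\le\frac C\ell|x^s(k)|^2.$$
For $\ell>C/\varepsilon$, this gives (13). ∎

A static multiplier corresponds to $m=0$. Common and piecewise quadratic storage functions correspond to $\ell=0$ and $\ell=1$. In the cases of Theorem 3(a), increasing $m$ and $\ell$ recovers the true margin of every plant. For every other graph rule or schedule, some plant retains a gap however large $m$ and $\ell$ are.

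## 9 Applications

### 9.1 Multi-model MPC with box constraints

Let $x$ contain the process and observer states, and consider
$$x(k+1)=A_ix+B_i^uU+B_iw,\qquad v=C_ix+D_iU,\qquad i=\sigma(k),$$
$$U=\arg\min_{\underline u(k)\le U\le\overline u(k)}\ \tfrac12U^{\mathsf T}H_iU-U^{\mathsf T}f,\qquad f=F_ix,\quad H_i\succ0.$$
The bounds are arbitrary sequences with $\underline u(k)\le0\le\overline u(k)$. Define both margins as in Section 4, uniformly over these sequences.

**Corollary 1.** *Let $\Sigma$ be a graph rule, or a schedule with $p<\infty$. Assume that the loop with $w=0$ is exponentially stable, uniformly in the modes and bounds. Then $b_\star\le c_p\,b_{\rm IQC}$, with $b_\star=b_{\rm IQC}$ if $p\le2$. If the model error is driven by the control input alone, so that all $C_i=0$, then also $b_\star\le\frac4\pi b_{\rm IQC}$.*

*Proof.* For a set $\alpha$ of input coordinates, let $L_{i,\alpha}$ be $(H_i)_{\alpha\alpha}^{-1}$ padded with zeros. The input $L_{i,\alpha}f$ results from bounds that vanish outside $\alpha$ and are wide enough on $\alpha$.

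Conversely, optimality gives $U_j(f-H_iU)_j\ge0$. On the support of $U$ we therefore have $U=(H+D)^{-1}f$, where $H$ is the corresponding submatrix of $H_i$ and $D=\operatorname{diag}(d_j)\succeq0$. Differentiate the expansion
$$\det(H+D)=\sum_\alpha\det H_{\alpha\alpha}\prod_{j\notin\alpha}d_j$$
with respect to $H$, and divide by $\det(H+D)$. This expresses $(H+D)^{-1}$ as a convex combination of the $L_{i,\alpha}$; compare Ben-Tal and Teboulle (1990).

Every trajectory is thus generated by gains in the convex hull of the $L_{i,\alpha}$. On a finite horizon, the signals are affine in the gain at each separate time, with or without $\Delta$. Their norms are therefore maximized at vertices.

Both margins consequently equal those of the switched linear plant with modes $(i,\alpha)$, where $\alpha$ switches freely. Adding a freely switching coordinate preserves $(R_p)$, so Theorem 1 applies. If all $C_i=0$, the choice $\alpha\equiv\emptyset$ gives $v=0$, and Theorem 2 applies. ∎

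### 9.2 Common switching rules

The table lists consequences of Theorem 3 and Lemma 8. For the eigenvalues of the three named sequences, see Chacon (1969) and Queffélec (2010).

| Switching rule | $p$ | $\kappa(\Sigma)$ |
|---|---|---|
| Strongly connected graph in which some mode may be held | 1 | 1 |
| Round robin over two or three modes | 2 or 3 | 1 |
| Three stages in rotation, with a choice of mode in one stage | 3 | at least $3\sqrt2/4$ |
| Round robin over $p\ge4$ modes | $p$ | above 1, and $p^{1/2+o(1)}$ |
| Chacon sequence | 1 | 1 |
| Fibonacci or Thue–Morse sequence | $\infty$ | $\infty$ |

## 10 Conclusions and Future work

For switched linear plants with one LTI uncertainty block, we have classified the graph rules and schedules on which dynamic scalings are exact. The worst-case conservatism grows essentially as the square root of the number of eigenvalues of the rule. When that number is finite and the loop can be opened, it is at most $4/\pi$.

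Three questions remain. The bounds in Theorem 3(b) differ in order by $\sqrt{\log p}$. The destabilizing perturbation behind Theorems 1 and 2 comes from Baire's theorem, and we have not shown that it can have finite order. Finally, the necessity statements treat modes and input bounds as exogenous. With output-dependent switching or fixed bounds the certificates remain sufficient, but their conservatism is not determined here.
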